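# Probabilistic Lipschitzness with Task-Specific Supports: Minimax Rates for Kernel Learning from Small Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise Probabilistic Lipschitzness (PL) measures how often nearby points carry different labels, and it can be estimated from two examples per task. If one kernel in a family has PL exponent $m$ and every kernel gives the input space dimension $d<m$, this estimate yields a kernel under which Nearest Neighbor converges at rate $n^{-(m-d)/(m+d)}$. We ask what is achievable when only the support of each individual task is $d$-dimensional, and only under the good kernel. We determine the minimax rate for a learner that sees unlimited source tasks with $k$ examples each, followed by $n$ examples of a new task. The known-kernel rate is attainable exactly when $k\gtrsim\sqrt n$. For bounded $k$, no rule that selects a kernel is uniformly consistent, and if $m<2d$ no learner is. If $m>2d$, averaging kernels achieves the optimal rate. This rate is $n^{-(m-2d)/(m+2d)}$ for $k=2$ and $n^{-(m-2d)/(m+d)}$ for every fixed $k\ge3$.

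## 1. Introduction

Learning systems often have data from many sources, such as users or devices, with only a handful of examples from each. No single source supports an accurate classifier. Together, however, they may reveal a notion of similarity that makes future problems easier.

Pentina and Ben-David (2018) formalized this through *PL-Pairwise*, the probability $\Phi(\lambda)$ that two points from one task are within distance $\lambda$ and have different labels. They bounded the error of Nearest Neighbor with $n$ examples by a constant times
$$\frac{r(\lambda)}{n}+n\Phi(\lambda),\tag{1}$$
where $r(\lambda)$ is a covering number. They also showed that $\Phi$ can be estimated uniformly over a kernel family, with an accuracy governed by the total amount of data. Hence two examples per task suffice to choose a kernel, provided that $r(\lambda)$ behaves in the same way for all kernels. They note this proviso as a limitation.

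The bound (1) itself only needs a cover of the support of the task at hand. The photographs of one user, for instance, may occupy a small set while those of all users do not. The covering number is then an unknown property of the tasks, and a kernel can have excellent PL merely by placing all points far apart. *How large must the source tasks be for a learner to benefit from a kernel that makes (1) small, and what can be achieved with smaller ones?*

We show that source tasks of size $k$ cost a factor $1+n/k^2$, and that the learner can decide which term of (1) pays it. Up to constants in the bound and in the scale, selecting a kernel and averaging kernels give, respectively,
$$\Big(1+\frac n{k^2}\Big)\frac rn+n\Phi
\qquad\text{and}\qquad
\frac rn+\Big(1+\frac n{k^2}\Big)n\Phi .$$
The second bound requires $k\ge3$. With pairs we obtain $r/n+n\sqrt\Phi$ instead. Our main contribution is to prove that the resulting rates are optimal. The algorithms read only two labels per source task, while the lower bounds allow all labels and any number of tasks.

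**Related work.** Probabilistic Lipschitzness is due to Urner et al. (2011). We use the model of Baxter (2000), in which Pentina and Ben-David (2015) studied kernel learning for large-margin classifiers. Aliakbarpour et al. (2024) showed that a bounded number of examples per task can suffice to learn a representation. Alon et al. (2024) characterized when this happens for empirical risk minimizers over finite realizable families. These results judge a representation by the best classifier in an associated VC class. They do not give nonparametric rates as a function of both the source and the target sample size.

Several of our tools are borrowed. Polynomial approximation and moment matching are standard in estimating the unseen part of a distribution (Wu and Yang, 2019), and our square root has the same origin as that of Nisan and Szegedy (1994). We predict with the stochastic neighbor rule of Goldberger et al. (2004). Our learner for pairs uses the optimality condition of log-optimal portfolios (Bell and Cover, 1980). The lower bound relies on a quantitative form of the fact that finite exchangeable laws are signed mixtures of product laws (Kerns and Székely, 2006; Janson et al., 2016).

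## 2. Probabilistic Lipschitzness with task-specific supports

A *task* $\langle D,l\rangle$ consists of a distribution $D$ on $\mathcal X$ and a labeling function $l:\mathcal X\to\{0,1\}$. An *environment* $\mathcal E$ is a distribution over tasks. For a kernel $K$ we write $\|x-x'\|_K^2=K(x,x)-2K(x,x')+K(x',x')$. We assume the usual measurability conditions throughout.

**Definition 1** *For an environment $\mathcal E$ and a kernel $K$, let*
$$\Phi(\lambda,K)=\mathop{\mathbf E}_{\langle D,l\rangle\sim\mathcal E}\ \Pr_{x,x'\sim D}\big[l(x)\ne l(x')\ \wedge\ \|x-x'\|_K<\lambda\big].$$
*Let $r(\lambda,K)$ be the expectation, over the task, of the least number of sets of $K$-diameter at most $\lambda$ whose union has $D$-measure one.*

**Definition 2** *An environment is $(m,d)$-regular for a kernel family $\mathcal K$ if some $K^*\in\mathcal K$ satisfies $\Phi(\lambda,K^*)\le\lambda^m$ and $r(\lambda,K^*)\le3\lambda^{-d}$ for all $\lambda\in(0,1]$.*

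A *learner* receives $k\ge2$ labeled examples from each of $T$ source tasks and $n$ labeled examples from a target task. All tasks are drawn independently from $\mathcal E$. Its *error* is the probability, over all randomness, of misclassifying a fresh target point. A *selector* is a learner that picks $\widehat K\in\mathcal K$ from the source data and then sees each target point $x$ only through $\widehat K(x,\cdot)$. It may use any classification rule.

Define
$$\mathcal R(n,k)=\sup_{\mathcal X,\mathcal K}\ \inf_{T}\ \inf_{\text{learner}}\ \sup_{\mathcal E\ (m,d)\text{-regular}}\ \text{error},$$
where $\mathcal K$ ranges over bounded families of finite pseudodimension. Define $\mathcal R_{\rm sel}(n,k)$ in the same way for selectors.

**Theorem 3** *Let $m>d>0$, $n\ge1$, $k\ge2$ and $N=\min\{n,k^2\}$. With constants depending only on $m$ and $d$,*
$$\mathcal R_{\rm sel}(n,k)\asymp N^{-\frac{m-d}{m+d}},
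\qquad
\mathcal R(n,k)\asymp
\begin{cases}
N^{-\frac{m-d}{m+d}} & m<2d,\\[3pt]
n^{-\frac{m-2d}{m+d}}\,N^{-\frac{d}{m+d}} & m>2d,\ k\ge3,\\[3pt]
n^{-\frac{m-2d}{m+2d}} & m>2d,\ k=2.
\end{cases}$$
*For $m=2d$ we have $(N\log 2n)^{-1/3}\lesssim\mathcal R(n,k)\lesssim N^{-1/3}$.*

As an example, let $m=3d$. A learner that knows the kernel has error of order $n^{-1/2}$. The best rate is $n^{-1/5}$ when the source tasks are pairs and $n^{-1/4}$ when they are triples, and no fixed task size improves on triples. For any fixed $k$, the worst-case error of a selector does not tend to zero.

## 3. Selecting a kernel

In this section and the next, $\mathcal K$ is a family of $B^2$-bounded kernels with pseudodimension at most $p$, where $p\ge1$. The learner is given $\lambda>0$ and $\phi\in(0,1]$ such that some $K^*\in\mathcal K$ satisfies
$$r(\lambda,K^*)\le r,\qquad \Phi(4\lambda,K^*)\le\phi.\tag{2}$$
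The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

Let $(x,y),(x',y')$ be two examples from a random task. For $f:\mathcal X^2\to[0,\infty)$ put $u_f(x)=\mathbf E_{x'\sim D}f(x,x')$. Define the *conflict* and the *isolation* of $f$ by
$$\operatorname{con}(f)=\mathbf E\,f(x,x')[\![y\ne y']\!],\qquad
\operatorname{iso}_t(f)=\mathbf E\,\frac1{1+t\,u_f(x)}.$$
Let $g_K(x,x')=[\![\|x-x'\|_K<2\lambda]\!]$. We need two lemmas, proved in Appendix A. The first is a variant of Theorem 5 of Pentina and Ben-David (2018).

**Lemma 4** *Under (2), one labeled pair from each of $\tilde O(p/\phi^2)$ tasks suffices to construct $\mathcal K_0\subset\mathcal K$ with $\log|\mathcal K_0|=\tilde O(p)$ such that, with probability at least $1-\phi$:*

- *$\operatorname{con}(g_K)\le4\phi$ for every $K\in\mathcal K_0$;*
- *for some $K^\circ\in\mathcal K_0$, the function $g^\circ=g_{K^\circ}$ satisfies $\operatorname{iso}_t(g^\circ)\le r/t+2t\phi$ for all $t>0$.*

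We condition on this event from now on, which costs at most $\phi$ in the error.

**Lemma 5** *(a) For an integer $s\ge1$ and $0<t\le s^2$, there is a polynomial $q$ of degree $s-1$ with $\frac1{1+tu}\le q(u)\le\frac2{1+tu}$ on $[0,1]$.*

*(b) Let $P$ be a polynomial of degree at most $s$ with $|P|\le4$ on $[0,1]$. There is a function $\widehat P$ on $[0,1]^s$ with $|\widehat P|\le10\cdot6^s$ such that $\mathbf E\widehat P(V_1,\dots,V_s)=P(u)$ whenever the $V_i$ are independent with mean $u$.*

**Theorem 6** *Under (2), with $T=\tilde O(C^kp/\phi^2)$ source tasks, there is a selector that uses Nearest Neighbor and has error at most*
$$C\Big[\Big(1+\frac n{k^2}\Big)\frac rn+n\phi\Big].$$

**Proof** Take $q$ from Lemma 5 with $s=k$ and $t=N=\min\{n,k^2\}$. On a fresh source sample, $\widehat q(g_K(x_1,x_2),\dots,g_K(x_1,x_k))$ is an unbiased estimate of $\mathbf E\,q(u_{g_K}(x))$. By Hoeffding's inequality, with probability at least $1-\phi$ its average over the source tasks is $\phi$-accurate for all $K\in\mathcal K_0$. The kernel $\widehat K$ minimizing this average then satisfies
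$$\operatorname{iso}_N(g_{\widehat K})\le2\operatorname{iso}_N(g^\circ)+2\phi\le 2r/N+6N\phi.$$
Nearest Neighbor errs only if no training point is within distance $2\lambda$ of the test point, or if some such point has the opposite label. Since $(1-u)^n\le1/(1+Nu)$, these events have probability at most $\operatorname{iso}_N(g_{\widehat K})$ and $4n\phi$, respectively. ■

## 4. Averaging kernels

The term $r/k^2$ in Theorem 6 does not decrease with $n$. To remove it, we give up on identifying a good kernel. For a probability vector $w$ on $\mathcal K_0$, define the similarity
$$\kappa_w=\phi+\sum_{K\in\mathcal K_0}w_K\,g_K .$$
It takes values in $[\phi,2]$ and satisfies $\operatorname{con}(\kappa_w)\le5\phi$. Given a test point $x$, the classifier draws a training point $x_i$ with probability proportional to $\kappa_w(x,x_i)$ and returns its label.

**Theorem 7** *Under (2), with $T=\tilde O(C^kpn^2/\phi^4)$ source tasks, $w$ can be chosen so that the error is at most*
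$$C\Big[\frac rn+n\sqrt\phi\Big]\quad\text{if }k=2,\qquad\qquad
C\Big[\frac rn+\Big(1+\frac n{k^2}\Big)n\phi\Big]\quad\text{if }k\ge3.$$

**Proof**

**Step 1. Choosing the weights.** Suppose that for each $w$ we have a statistic $\widehat J_w(f)$ of one source sample with three properties:

- it is linear in $f$;
- $|\widehat J_w(g_K)|\le G$ for all $K\in\mathcal K_0$;
- its mean $J_w(f)$ is nonnegative for $f\ge0$.

Run exponential weights (Freund and Schapire, 1997) on $T_1$ fresh tasks, giving expert $K$ the gain $\widehat J_{w_t}(g_K)$ in round $t$. The average regret is at most $G\sqrt{2\log|\mathcal K_0|/T_1}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Output the vector $w$ of a uniformly random round. Since $w_t$ is independent of task $t$ and $\sum_Kw_Kg_K\le\kappa_w$,
$$\mathbf E\,J_w(g^\circ)\le\mathbf E\,J_w(\kappa_w)+G\sqrt{2\log|\mathcal K_0|/T_1}.\tag{3}$$

Below we write $\kappa=\kappa_w$. For a test example $(x,y)$, put $\kappa_i=\kappa(x,x_i)$, $g_i=g^\circ(x,x_i)$, $S=\sum_i\kappa_i$ and $F=\sum_i\kappa_i[\![y_i\ne y]\!]$. The error is $\mathbf E[F/S]$. Let $I$ indicate that all $g_i$ vanish. Then $\mathbf E I\le\operatorname{iso}_n(g^\circ)\le r/n+2n\phi$.

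**Step 2. Pairs.** Take $\widehat J_w(f)=f(x_1,x_2)/\kappa(x_1,x_2)$. Then $G=1/\phi$ and $J_w(\kappa)=1$, so (3) gives $\mathbf EJ_w(g^\circ)\le2$. By Markov's inequality, $\Pr[g_i=1,\ \kappa_i<\sqrt\phi]\le2\sqrt\phi$. Moreover,
$$\frac FS\le I+\sum_i[\![g_i=1,\ \kappa_i<\sqrt\phi]\!]+\frac F{\sqrt\phi},$$
because $S\ge\sqrt\phi$ whenever the first two terms vanish. As $\mathbf EF\le5n\phi$, the first bound follows.

**Step 3. An integral bound on the error.** Let $k\ge3$. Since $r\ge1$, we may assume $n\ge3$. Multiplying $F/S$ by $I+\sum_jg_j\ge1$ gives
$$\frac FS\le I+\sum_ig_i[\![y_i\ne y]\!]+\sum_{i\ne j}\frac{\kappa_i[\![y_i\ne y]\!]\,g_j}{S-\kappa_i}.\tag{4}$$
The middle term has mean at most $4n\phi$. For a fixed task and test point, define
$$v(x)=\mathbf E_{x'}\,\kappa(x,x')[\![y'\ne y]\!],\qquad \psi_x(\theta)=1-\mathbf E_{x'}\,e^{-\theta\kappa(x,x')}.$$
By independence and the identity $1/z=\int_0^\infty e^{-\theta z}d\theta$, each summand of the last term in (4) has mean
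$$\mathbf E\Big[v(x)\int_0^\infty\mathbf E_{x'}\big[g^\circ(x,x')e^{-\theta\kappa(x,x')}\big]\,(1-\psi_x(\theta))^{n-2}\,d\theta\Big].\tag{5}$$

**Step 4. Reduction to $k$ examples.** Take $q$ from Lemma 5 with $s=\lfloor(k-1)/2\rfloor\ge k/4$ and $t=\min\{(n-2)/2,\,s^2\}$. The polynomial $P=q^2$ has degree at most $k-3$ and satisfies
$$(1-u)^{n-2}\le P(u)\le4\ \text{ on }[0,1],\qquad\int_0^1P\le\frac4{1+t}\le\frac8n+\frac{64}{k^2}.$$
For a source sample, write $\kappa_{1i}=\kappa(x_1,x_i)$ and define
$$\widehat J_w(f)=\kappa_{12}[\![y_1\ne y_2]\!]\,f(x_1,x_3)\int_0^\infty e^{-\theta\kappa_{13}}\,\widehat P\big(1-e^{-\theta\kappa_{14}},\dots,1-e^{-\theta\kappa_{1k}}\big)\,d\theta .$$
We may take $G=C^k/\phi$. The mean is
$$J_w(f)=\mathbf E\Big[v(x)\int_0^\infty\mathbf E_{x'}\big[f(x,x')e^{-\theta\kappa(x,x')}\big]\,P(\psi_x(\theta))\,d\theta\Big],$$
so (5) is at most $\mathbf EJ_w(g^\circ)$.

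For $f=\kappa$ the inner expectation equals $\psi_x'(\theta)$, and $\psi_x$ increases from $0$ to $1$. A change of variables therefore gives
$$J_w(\kappa)=\operatorname{con}(\kappa)\int_0^1P\le5\phi\Big(\frac8n+\frac{64}{k^2}\Big).$$
For the stated number of tasks, the regret in (3) is at most $\phi/n$. Hence the last term of (4) has mean at most $Cn^2\phi\,(1/n+1/k^2)$, which completes the proof. ■

## 5. Lower bounds

All our lower bounds follow from one construction, given in Appendix B.

**Theorem 8** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d>0$ and $0<\epsilon\le c_0$. Let $0\le L\le H$ be integers with $2^H\ge2n\epsilon$, and let $1\ge\gamma_L\ge\dots\ge\gamma_{H-1}>0$. Put $\gamma_h=1$ for $h<L$, $\lambda_h=2^{-h/d}$ for $0\le h\le H$, $\lambda_{H+1}=0$, and*
$$\Sigma=\sum_{h=L}^{H-1}\frac{2^{-h}}{\gamma_h}.$$
*Assume either* (A) *$k^2\epsilon\Sigma\le c_0$, or* (B) *$k=2$, $L=0$ and $\epsilon^2\Sigma\le c_0$.*

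(I) *For $M=\lceil4(2/\gamma_{H-1})^{n+1}\rceil$ there are bounded kernels $K_1,\dots,K_M$ and environments $\mathcal E_1,\dots,\mathcal E_M$ with the following properties. A source sample has the same law in all these environments. In $\mathcal E_j$, for $0\le h\le H$ and $\lambda\in(\lambda_{h+1},\lambda_h]$,*
$$r(\lambda,K_j)\le3\cdot2^h,\qquad\Phi(\lambda,K_j)\le C_0\,\epsilon^2\,2^{-h}\gamma_h\,[\![h<H]\!].\tag{6}$$
*For every $T$, every learner has error at least $\epsilon/32$ in some $\mathcal E_j$.*

(II) *If $\gamma_L=\dots=\gamma_{H-1}=1/2$, there are two bounded kernels and two environments that satisfy (6), with $\Phi(\lambda,K_j)=0$ whenever $h\ge L$. For every $T$, every selector has error at least $\epsilon/64$ in one of them.*

The good kernel is hidden among decoys, each of which imitates its geometry at scale $\lambda_h$ with probability $\gamma_h$. This alone would leave a statistical trace that many tasks would expose. We cancel the trace exactly by occasionally adding a few heavy atoms. Conditions (A) and (B) ensure that there is room for them.

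### 5.1. Proof of Theorem 3

In this subsection, constants may depend on $m$ and $d$.

**Upper bounds.** For any $\ell\in(0,1]$, condition (2) holds with $\lambda=\ell/4$, $r=3(4/\ell)^d$ and $\phi=\ell^m$.

- Theorem 6, using only $N$ target examples and $\ell^{m+d}=N^{-2}$, gives $N^{-(m-d)/(m+d)}$. This bounds both $\mathcal R_{\rm sel}$ and $\mathcal R$.
- For $k\ge3$, Theorem 7 gives $C(\ell^{-d}/n+n^2\ell^m/N)$. Take $\ell^{m+d}=N/n^3$.
- For $k=2$, it gives $C(\ell^{-d}/n+n\ell^{m/2})$. Take $\ell^{m+2d}=n^{-4}$.

**Lower bounds.** Let $\alpha=m/d$ and $t_h=2^\alpha C_0\epsilon^22^{(\alpha-1)h}$. By (6), the environments of Theorem 8 are $(m,d)$-regular if $\gamma_ht_h\le1$ at every level where $\Phi$ can be nonzero.

Let $H\ge0$ be minimal with $2^H\ge2n\epsilon$, so that $2^h<2n\epsilon$ for $0\le h<H$. Except in case 4, let $L$ be the first level with $t_L>1$, or $H$ if that is smaller. Then either $L=H$ and $\Sigma=0$, or $2^{-L}\le C\epsilon^{2/(\alpha-1)}$. Below, $c$ is a sufficiently small constant.

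1. *Known kernel.* For $\epsilon=c\,n^{-(\alpha-1)/(\alpha+1)}$, every $h<H$ has $t_h\le C\epsilon^{\alpha+1}n^{\alpha-1}\le1$. Thus $L=H$, (A) holds, and part (I) applies.

2. *Selectors.* In part (II), $\Sigma\le C\epsilon^{2/(\alpha-1)}$. Hence (A) holds for $\epsilon=c\,k^{-2(\alpha-1)/(\alpha+1)}$.

3. *All learners.* Use part (I) with $\gamma_h=1/t_h$ for $L\le h<H$, so that $\Sigma=C\epsilon^2\sum_{h=L}^{H-1}2^{(\alpha-2)h}$.
   - If $\alpha<2$, then $\Sigma\le C\epsilon^{2/(\alpha-1)}$, and (A) holds for the $\epsilon$ of case 2.
   - If $\alpha>2$, then $\Sigma\le C\epsilon^\alpha n^{\alpha-2}$, and (A) holds for $\epsilon=c\,(k^2n^{\alpha-2})^{-1/(\alpha+1)}$.
   - If $\alpha=2$, then $\Sigma\le C\epsilon^2\log2n$, and (A) holds for $\epsilon=c\,(k^2\log2n)^{-1/3}$.

4. *Pairs, $\alpha>2$.* Use part (I) with $L=0$ and $\gamma_h=\min\{1,1/t_h\}$. Then $\Sigma\le2+C\epsilon^\alpha n^{\alpha-2}$, and (B) holds for $\epsilon=c\,n^{-(\alpha-2)/(\alpha+2)}$.

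Combining case 1 with cases 2 and 3 replaces $k^2$ by $N$, which gives the stated bounds. ■

The families used against general learners have $\log M=O(n\log2n)$. Their size must grow with $n$, since otherwise the kernel could be chosen by validation on the target task. Two kernels suffice against selectors.

## 6. Conclusion

When each task has its own support, the total amount of source data no longer determines how useful PL-Pairwise is. Tasks of size about $\sqrt n$ are necessary and sufficient to match a learner that knows the kernel. With tasks of bounded size, selecting a kernel fails, and the critical PL exponent for general learners moves from $d$ to $2d$.

Several questions remain. At $m=2d$ our bounds for general learners differ by a logarithmic factor. The number of source tasks we use is nearly linear in $p$ and polynomial in $n$, but exponential in $k$, and we have not optimized it. Finally, our learners know $m$ and $d$, and they need not be computationally efficient for infinite families.

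## Appendix A. Supplementary results

### A.1. Proof of Lemma 4

Let $f_K$ be the function of $\|x-x'\|_K^2$ that equals $1$ up to $\lambda^2$, equals $0$ from $4\lambda^2$ on, and is linear in between. Define $\bar f_K$ in the same way with $2\lambda$ in place of $\lambda$. Then $f_K\le g_K\le\bar f_K$ and $\operatorname{con}(\bar f_{K^*})\le\phi$.

We use two known facts.

- On any $t$ points, $\mathcal K$ has a sup-norm $\delta$-cover of size at most $(et^2B^2/(\delta p))^p$ (Srebro and Ben-David, 2006, Lemma 3).
- Suppose a class of $[0,1]$-valued functions has $(\phi/8)$-covers of size $\mathcal N$ on all samples of size $T_0$. Then all its empirical means are $\phi$-accurate, except with probability at most $8\mathcal Ne^{-T_0\phi^2/128}$ (Devroye et al., 1996, Theorem 29.1).

Both $f_K$ and $\bar f_K$ are $(4/\lambda^2)$-Lipschitz in the kernel values. So with $T_0=\tilde O(p/\phi^2)$ pairs, with probability at least $1-\phi$, the empirical means of all functions $\bar f_K[\![y\ne y']\!]$ and $|f_K-f_{K^*}|$ are $\phi$-accurate.

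Take a subset of $\mathcal K$ of log-size $\tilde O(p)$ that approximates every $(f_K,\bar f_K)$ within $\phi$ on the observed pairs. Let $\mathcal K_0$ consist of its members for which $\bar f_K$ has empirical conflict at most $3\phi$. The first claim follows.

The approximant $K^\circ$ of $K^*$ is retained, and $\mathbf E|f_{K^\circ}-f_{K^*}|\le2\phi$. Therefore
$$\operatorname{iso}_t(g^\circ)\le\operatorname{iso}_t(f_{K^\circ})\le\operatorname{iso}_t(f_{K^*})+2t\phi.$$
Finally, make the covering sets of each task disjoint. On such a set $A$ we have $u_{f_{K^*}}\ge D(A)$. Hence $\mathbf E[1/u_{f_{K^*}}]\le r$ and $\operatorname{iso}_t(f_{K^*})\le r/t$. ■

### A.2. Proof of Lemma 5

(a) Let $\mathrm{Ch}_s$ be the Chebyshev polynomial of degree $s$, and let $A=\mathrm{Ch}_s(1+2/t)\ge1+2s^2/t\ge3$. Put
$$q(u)=\frac{A-\mathrm{Ch}_s(1-2u)}{(A-1)(1+tu)}.$$
The numerator vanishes at $u=-1/t$, so $q$ is a polynomial of degree $s-1$. On $[0,1]$ the numerator lies between $A-1$ and $A+1\le2(A-1)$.

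(b) Write $P(u)=\sum_ic_iu^i$ and set $\widehat P=\sum_ic_iV_1\cdots V_i$. The coefficients of $P$ in the basis $\mathrm{Ch}_j(1-2u)$ are at most $8$ in absolute value. The monomial coefficients of $\mathrm{Ch}_j(1-2u)$ alternate in sign, so their absolute values sum to $\mathrm{Ch}_j(3)\le6^j$. Thus $\sum_i|c_i|\le10\cdot6^s$. ■

### A.3. A signed measure

**Lemma 9** *For integers $a,k\ge1$ there is a finitely supported signed measure $\vartheta_a$ on $[0,1/a]$ such that*
$$\int w^i\,d\vartheta_a=[\![i=1]\!]\quad(0\le i\le k),\qquad\int d|\vartheta_a|\le24ak^2,\qquad\int w\,d|\vartheta_a|\le3.$$

**Proof** The Fejér kernel $F(\sin^2\theta)=(\sin k\theta/(k\sin\theta))^2$ defines a polynomial $F$ of degree $k-1$. It is nonnegative on $[0,1]$ and has $F(0)=1$. Let $w_j=\sin^2(j\pi/4k)$ for $0\le j<4k$.

If $\deg P<2k$, then $P(\sin^2\theta)$ is a trigonometric polynomial of degree below $2k$ in $2\theta$, so $\sum_j(-1)^jP(w_j)=0$. Also $\sum_jF(w_j)=4$, because the constant Fourier coefficient of $F(\sin^2\theta)$ is $1/k$. Define
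$$\vartheta_a=a\sum_{j=1}^{4k-1}(-1)^{j+1}\frac{F(w_j)}{w_j}\,(\delta_{w_j/a}-\delta_0).$$
Its total mass is zero, and the other moment identities follow by taking $P(w)=w^{i-1}F(w)$. The two bounds follow from $\sum_{j\ge1}F(w_j)=3$ and from $w_j\ge1/(4k^2)$ for $j\ge1$. ■

## Appendix B. Proof of Theorem 8

**Step 1. Kernels.** Consider a binary tree of depth $H$, and let $z|_h$ denote the level-$h$ ancestor of a leaf $z$. The domain consists of a special point $o$, always labeled $0$, and all tuples $(z,\xi^1,\dots,\xi^M)$. Each *column* $\xi^j$ contains one symbol from $[0,1]$ for each level $L,\dots,H-1$.

Write $x\sim_{j,h}x'$ if $z|_h=z'|_h$ and the $j$-th columns agree at all levels up to $h$. The point $o$ is equivalent only to itself. For each $j$ these are nested equivalence relations, and
$$K_j(x,x')=\frac12\sum_{h=0}^H(\lambda_h^2-\lambda_{h+1}^2)\,[\![x\sim_{j,h}x']\!]$$
is a bounded kernel. For $\lambda\in(\lambda_{h+1},\lambda_h]$ we have $\|x-x'\|_{K_j}<\lambda$ exactly when $x\sim_{j,h}x'$.

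**Step 2. Gadgets.** A *block* is the set of leaves below one node of level $L$. Fix a block and give its leaves independent fair labels $y(z)$.

Given a two-coloring $\chi$ of these leaves and a depth $\tau\in\{L-1,\dots,H-1\}$, generate a column for every leaf as follows. At each level $h\le\tau$, draw one uniform symbol for every pair (level-$h$ node, color), and give $z$ the symbol of $(z|_h,\chi(z))$. At each level $h>\tau$, give every leaf its own uniform symbol. All draws are independent.

- A *true* column uses $\chi=y$ and $\tau=H-1$.
- A *decoy* column uses an independent depth with $\Pr[\tau\ge h]=\gamma_h$. In part (I) its coloring is fresh and uniformly random. In part (II) it is $\chi=y$.

The *gadget* $G_j$ is the uniform distribution on the resulting labeled points, one per leaf, when column $j$ is true and the others are independent decoys. In $G_0$ all columns are decoys. Let $\pi_{j,a}=\mathbf E\,G_j^{\otimes a}$, and note that $\pi_{j,1}=\pi_{0,1}$.

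The *marks* $\mathbf v=((z_1,y_1),\dots,(z_a,y_a))$ of $a$ draws from a gadget have a law $\rho_a$ that does not depend on $j$. Given $\mathbf v$, the $M$ columns of these draws are independent. Denote their law by $\mathsf P_{\mathbf v}$ for a true column and by $\mathsf Q_{\mathbf v}$ for a decoy.

Let $h^*$ be the deepest level in $\{L,\dots,H-1\}$ at which two draws with equal labels share an ancestor, or $L-1$ if there is none. Conditioned on $\tau\ge h^*$ and on $\chi=y$ at the drawn leaves, a decoy has law $\mathsf P_{\mathbf v}$. Indeed, at levels beyond $h^*$ both procedures give all draws independent symbols. Therefore
$$\mathsf P_{\mathbf v}\le\frac{2^a}{\gamma_{h^*}}\mathsf Q_{\mathbf v}\le W(\mathbf v)\,\mathsf Q_{\mathbf v},\qquad
W(\mathbf v)=2^a\Big(1+\sum_{i<i'}\sum_{h=L}^{H-1}\frac{[\![y_i=y_{i'},\ z_i|_h=z_{i'}|_h]\!]}{\gamma_h}\Big).\tag{7}$$

**Step 3. Masks and environments.** Let $\eta=\epsilon2^{-L}$. In $\mathcal E_j$, each block independently receives a measure $\mu$ on labeled points, of total mass $|\mu|\le1$. There are three possibilities.

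- With probability $1/2$, $\mu=\eta G_j$.
- For some $a\in\{2,\dots,k\}$, $\mu$ is a *mask* $\sum_{i=1}^aw_i\delta_{s_i}$. The weights $w$ and the marks $\mathbf v$ of $s_1,\dots,s_a$ are distributed according to the sub-probability measure
$$\frac{\eta^a}{2\,a!}\,W(\mathbf v)\,\rho_a(d\mathbf v)\,|\vartheta_a|^{\otimes a}(dw).\tag{8}$$
Given these, the columns are independent. All have law $\mathsf Q_{\mathbf v}$ except column $j$, which has law
$$\mathsf Q_{\mathbf v}-\sigma(w)\,\frac{\mathsf P_{\mathbf v}-\mathsf Q_{\mathbf v}}{W(\mathbf v)},\tag{9}$$
where $\sigma(w)$ is the sign of $\vartheta_a^{\otimes a}$ at $w$. By (7), this is a probability measure bounded by $2\mathsf Q_{\mathbf v}$.
- With the remaining probability, $\mu=0$.

Step 5 shows that masks have total probability at most $1/2$. If $L=H$, the columns are empty and we use no masks.

Order the blocks and define the task by stick-breaking:
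$$D=\sum_{i=1}^{2^L}\mu_i\prod_{i'<i}(1-|\mu_{i'}|)+\delta_o\prod_{i=1}^{2^L}(1-|\mu_i|).$$
Here $D$ is viewed as a distribution on labeled points. Within a task the label is a function of the leaf, so labels are deterministic.

**Step 4. The source data do not depend on $j$.** This is immediate if $L=H$, so let $L<H$. Since $D$ is affine in each $\mu_i$ and the blocks are independent, $\mathbf ED^{\otimes k}$ is determined by the measures $\mathbf E\mu_i^{\otimes b}$ for $1\le b\le k$.

By (8) and (9), the joint measure of $(w,s)$ for masks of size $a$ is a term free of $j$, minus
$$\frac{\eta^a}{2\,a!}\,\vartheta_a^{\otimes a}(dw)\,(\pi_{j,a}-\pi_{0,a})(ds).$$
Expanding the tensor power and applying Lemma 9 to each $w_i$ gives
$$\int\Big(\sum_{i=1}^aw_i\delta_{s_i}\Big)^{\otimes b}\vartheta_a^{\otimes a}(dw)=[\![a=b]\!]\sum_{\text{permutations }\varsigma}\delta_{(s_{\varsigma(1)},\dots,s_{\varsigma(a)})}.$$
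The measures $\pi_{j,a}$ are symmetric. So for $2\le b\le k$, up to terms free of $j$, the masks contribute $-\frac12\eta^b\pi_{j,b}$ to $\mathbf E\mu^{\otimes b}$. This cancels the contribution $\frac12\eta^b\pi_{j,b}$ of the gadget. For $b=1$, neither contribution depends on $j$.

**Step 5. Size of the masks.** Let $L<H$, $\beta=k^2\eta$ and $\Gamma=2^L\Sigma\ge1$. Under (A), $\beta\Gamma\le c_0$. Under either condition, $\beta\le4c_0$ and $\beta^2\Gamma\le16c_0$.

Under $\rho_a$, two draws share a level-$h$ ancestor with probability $2^{L-h}$, and two such events for different pairs of draws are independent. Also, the $(1,2)$ term of $W$ vanishes when $y_1\ne y_2$. Hence, for $L\le h<H$,
$$\int W\,d\rho_a\le2^aa^2\Gamma,\qquad
\int W\,[\![y_1\ne y_2,\ z_1|_h=z_2|_h]\!]\,d\rho_a\le2^{a+L-h}\big(1+a^2\Gamma[\![a\ge3]\!]\big).$$
For $i\in\{0,1,2\}$, Lemma 9 and $a^a\le e^aa!$ give
$$\frac{\eta^a}{a!}\int w_1\cdots w_i\,d|\vartheta_a|^{\otimes a}\le C^a\eta^i\beta^{a-i}.$$
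Sum over the points, or the pairs of points, of a mask, and then over $2\le a\le k$. For small $c_0$ the series are dominated by geometric ones. In each block we obtain:

1. The expected number of mask points is at most $C\beta^2\Gamma\le1/2$. This also bounds the probability of a mask.
2. The expected mask mass is at most $C\eta\beta\Gamma$. Under (A), it follows that $\mathbf E|\mu|\le\eta$.
3. The expected $\mu^{\otimes2}$-mass of oppositely labeled mask pairs with a common level-$h$ ancestor is at most
$$C\eta^22^{L-h}\big(1+\beta\Gamma[\![k\ge3]\!]\big)\le C'\eta^22^{L-h}.$$

When $L=H$ there are no masks, and $\mathbf E|\mu|\le\eta$ holds trivially.

**Step 6. Verification of (6).** For $h<L$, at most $2^h+1$ classes of $\sim_{j,h}$ have positive mass. For $h\ge L$, a gadget meets at most $2\cdot2^{h-L}$ classes. By item 1, the expected number of classes with positive mass is then at most $2^h+2^{L-1}+1$. This proves the bound on $r$.

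We turn to $\Phi$, using that $D\le\mu_i$ on block $i$. It vanishes at $h=H$, because labels are determined by leaves.

Let $L\le h<H$. Oppositely labeled points of a gadget are almost surely inequivalent, since column $j$ is true. Oppositely labeled points of a mask lie on different leaves, so a decoy gives them the same level-$h$ symbol with probability at most $\gamma_h$. Under (9) this probability is at most $2\gamma_h$, and in part (II) it is zero. Summing item 3 over the $2^L$ blocks gives $\Phi\le C\epsilon^22^{-h}\gamma_h$, and $\Phi=0$ in part (II).

Let $h<L$, so that (A) holds. Pairs within one block contribute at most $C2^L\eta^2=C\epsilon^22^{-L}$ in total, by item 3 at level $L$ and because a gadget has mass $\eta$. Pairs from different blocks contribute at most $2^L2^{L-h}\eta^2=\epsilon^22^{-h}$, by item 2. This proves (6).

**Step 7. The error.** Draw $J$ uniformly from $\{1,\dots,M\}$ and use the environment $\mathcal E_J$. By Step 4, the source data are independent of $J$ and the target data jointly. We may therefore treat them as internal randomness of the learner.

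Let $U$ be the event that the test point comes from a gadget and no training point lies on its leaf. The expected mass of all gadgets under $D$ is at least $\frac\epsilon2(1-\epsilon)\ge\frac\epsilon4$. Under (A) this follows from item 2, and under (B) there is only one block. Each gadget leaf has mass at most $\epsilon2^{-H}\le1/(2n)$. Hence $\Pr[U]\ge\epsilon/8$.

*Part (I).* Condition on the block types, the gadget labels, the weights and marks of the masks, and which atom each of the $n+1$ target draws hits. This information is independent of $J$ and determines $U$.

Given also $J$, the $M$ columns of the target draws are independent. Column $J$ has a law $\mathsf P$ and the others have a law $\mathsf Q$, where neither law depends on $J$. Applying (7) and (9) block by block gives $\mathsf P\le\Lambda\mathsf Q$ with $\Lambda=(2/\gamma_{H-1})^{n+1}$.

After averaging over $J$, the density of the columns with respect to $\mathsf Q^{\otimes M}$ is an average of $M$ independent variables, each with mean one and bounded by $\Lambda$. The total variation distance from $\mathsf Q^{\otimes M}$ is therefore at most $\frac12\sqrt{\Lambda/M}\le\frac14$.

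Consider the modified experiment in which the columns are drawn from $\mathsf Q^{\otimes M}$. There, the columns of a gadget are independent of its labels. So on $U$ the test label is a fair coin, independent of everything the learner sees. In the original experiment the error is thus at least $(\frac12-\frac14)\Pr[U]\ge\epsilon/32$.

*Part (II).* Here $M=2$, and the selected index $\hat\jmath$ differs from $J$ with probability $1/2$. Given this event and $U$, column $\hat\jmath$ of the test block has $\tau=L-1$ with probability at least $1/2$. In that case its symbols are independent of the labels. The selector sees each target point only through its leaf and column $\hat\jmath$, so it errs with probability $1/2$. Its error is therefore at least $\Pr[U]/8\ge\epsilon/64$. ■
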